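# WHAT THE UNCENSORED CAN CERTIFY: EXACT AND OPTIMAL CONFORMAL CALIBRATION FROM COMPLETE CASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The DFT–cQRF method calibrates a lower predictive bound for a survival time on the uncensored subjects only. Its guarantee therefore applies only to future subjects who are also uncensored. We ask whether the same subjects can calibrate a prediction for everyone inside the censoring horizon when the censoring law is unknown. They can, provided each one's observation window is recorded and is independent of the outcome. Counting the matchings between outcomes and windows gives exact finite-sample coverage, and for nested windows the counts reduce to a product-limit formula. Our main result is an oracle inequality for this procedure that holds for every window law and sample size, with no lower bound on observation probabilities and no complexity condition. It implies consistency whenever the outcome law is identified. Under a spectral gap, the procedure attains the semiparametric efficiency bound. Among all exactly calibrated procedures, it is the closest to the oracle at every law with a continuous score.

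## 1 INTRODUCTION

An event is observed only if it occurs before follow-up ends, so uncensored subjects over-represent short event times. They are nevertheless the only subjects whose conformity scores are known. In a registry of cases, they are the only subjects on file.

### 1.1 LITERATURE REVIEW

The DFT–cQRF paper (Anonymous) records a censoring time for each subject and defines a covariate-dependent censoring horizon $\tau(x)$. It discards the censored calibration subjects and shifts a fitted quantile by an order statistic of the remaining scores. It aims at three properties: finite-sample coverage, a vanishing correction, and optimality of that correction. Its coverage statement is conditional on the test subject being uncensored. Section 4 shows that population coverage can be close to zero, and that the correction need not vanish for a perfect learner.

The usual remedy is to weight by an estimated censoring distribution (Yi et al., 2025; Davidov et al., 2025). The resulting coverage bounds lose a term for the error in the weights. For competing risks, Yang and Zhao (2026) document the failure of unweighted complete-case calibration. Under independent censoring and positivity, they bound the coverage loss of the weighted version at the root-$n$ rate. Candès et al. (2023) obtain finite-sample validity when censoring is independent or has a known law, and Gui et al. (2024) make their cutoff adaptive. Both methods use censored subjects.

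Uncensored subjects with their censoring times form a randomly truncated sample. The product-limit estimator for such data is due to Lynden-Bell (1971); see also Woodroofe (1985). Efron and Petrosian (1999) and Diaconis et al. (2001) study permutations restricted by truncation, whose number has a classical product form in the one-sided case. Connectedness as an identifiability condition goes back to Vardi (1985). Asymptotic theory for maximum likelihood covers finitely many sampling schemes (Gill et al., 1988) and, under regularity conditions, double truncation (de Uña-Álvarez and Van Keilegom, 2021). We know of no corresponding theory for exact prediction.

### 1.2 CONTRIBUTIONS

We show that all three aims can be met from the uncensored subjects, for the whole population inside the horizon. Given the windows, the data are weighted exchangeable in the sense of Tibshirani et al. (2019). Validity is then an application of their theory. That theory leaves open whether its weights, which are ratios of matrix permanents, give accurate predictions. We contribute the following.

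- **An oracle inequality for arbitrary windows.** It gives consistency under identifiability alone. A refinement gives the efficient asymptotic constant (Theorem 2).
- **Finite-sample optimality.** No exactly calibrated procedure is closer to the oracle. A local minimax bound also covers procedures with no validity requirement (Theorem 3).
- **A complete solution for nested windows.** The weights have a closed form, the prediction set is a half-line, and we find the optimal rate for every censoring law (Proposition 1 and Theorem 4).

The main tool is Proposition 2. It extends to truncated samples the familiar bound on one coordinate's share in the variance of a symmetric statistic (Efron and Stein, 1981). The closest earlier use of such decompositions for ratios of permanents that we know of is Harchaoui et al. (2024), on Schrödinger bridges. We also use the modulus of continuity of Donoho and Liu (1991), the completeness argument of Lehmann and Scheffé (1950), and an identity of Efron and Johnstone (1990). Tibshirani et al. (2026) develop the testing view of conformal optimality.

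## 2 METHODOLOGY AND ALGORITHM

**Preliminaries.** A subject has covariates $X$, event time $T$ and censoring time $C$. Let $\delta$ indicate that the event is observed. Subjects are i.i.d. We condition on the training data, so the fitted quantile $Q(x)$ is a fixed and arbitrary function.

We assume a *window model*. There is an outcome $Z=\zeta(X,T)$, which determines the score $s(Z)=Q(X)-T$, and a follow-up variable $\xi$, such that
$$Z\perp \xi,\qquad \delta=\mathbb 1\{Z\in W_\xi\}.$$
The map $\zeta$ and the family of sets $W_\xi$ are known. The law of $Z$ and the law $\Lambda$ of $\xi$ are unknown. We observe $(\xi,Z)$ when $\delta=1$.

The windows are *nested* if $\xi$ is real, $W_\xi=\{z:u(z)\le\xi\}$, and $u(\zeta(x,t))$ is nondecreasing in $t$. There are three main cases.

1. **Independent censoring.** Take $Z=(X,T)$, $\xi=C$ and $u(x,t)=t$.
2. **Covariate-dependent horizons.** Take $Z=(X,T)$, $C=\psi(X,\xi)$ and $W_\xi=\{t\le\psi(x,\xi)\}$, with $\psi$ known. If $C=b(X)\xi$ with $b>0$, the windows are nested. If $\xi$ indexes sites with different follow-up policies, they need not be. Delayed entry adds a lower limit to the window.
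3. **Arbitrary covariate-dependent censoring with a location model.** If $T-Q(X)$ is independent of $(X,C)$, take $Z=T-Q(X)$, $\xi=C-Q(X)$ and $u(z)=z$.

Let $G(z)=\Lambda\{\xi:z\in W_\xi\}$, and call $\{G>0\}$ the *observable region*. Under right censoring in cases 1 and 2, it equals $\{t\le\tau(x)\}$ up to its boundary. Let $P$ be the law of $Z$ given $G(Z)>0$. Write $Pf=\int f\,dP$ and
$$\bar G=PG,\qquad P_\xi=P(\cdot\mid W_\xi),\qquad \nu(d\xi)=P(W_\xi)\Lambda(d\xi)/\bar G .$$
We condition on the number $m\ge1$ of uncensored calibration subjects. Their records $O_i=(\xi_i,Z_i)$ are i.i.d., with $\xi_i\sim\nu$ and $Z_i\mid\xi_i\sim P_{\xi_i}$. The test outcome $Z_0$ is independent of them and has law $P$, unless stated otherwise.

**Methodology.** For a test covariate $x$ and a candidate time $t$, proceed as follows.

Step 1 **Augment the Sample.** Put $z_0=\zeta(x,t)$. There are now $m+1$ outcomes and $m$ windows.

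Step 2 **Count Matchings.** Let $K_j$ be the number of bijections $\sigma:\{1,\dots,m\}\to\{0,\dots,m\}\setminus\{j\}$ with $z_{\sigma(i)}\in W_{\xi_i}$ for all $i$. The observed matching gives $K_0\ge1$. Set
$$w_j=\frac{K_j}{K_0+\dots+K_m},\qquad \hat P=\sum_{j=0}^m w_j\,\delta_{z_j}.\tag{1}$$

Step 3 **Calibrate.** Compute
$$\hat p=\hat P\{s>s(z_0)\}+U\,\hat P\{s=s(z_0)\},$$
and exclude $t$ if $\hat p\le\alpha$, where $0<\alpha<1$. The *randomized rule* draws $U$ uniformly from $(0,1)$. The *deterministic rule* takes $U=1$.

Step 4 **Construct the Bound.** The prediction set consists of the times not excluded. Let $\hat L(x)$ be its infimum under the deterministic rule.

The procedure has no tuning parameter, and it estimates neither $G$ nor the horizon.

## 3 THEORETICAL RESULTS

Proofs and technical conventions are in the appendices. We first give two structural facts and then treat coverage, accuracy and optimality.

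**Proposition 1.** *Suppose the windows are nested. Sort the $m+1$ outcomes so that $u_{(0)}\le\dots\le u_{(m)}$, breaking ties arbitrarily, and put*
$$R_k=1+\#\{i:\xi_i\ge u_{(k)}\}-(m-k).$$
*Then $R_k\ge1$ and*
$$w_{(j)}=\frac1{R_j}\prod_{k>j}\Big(1-\frac1{R_k}\Big).\tag{2}$$
*The deterministic prediction set is a half-line with left endpoint $\hat L(x)$.*

Formula (2) is the Lynden-Bell estimator for the augmented sample, with the candidate given infinite follow-up. After sorting, each candidate costs $O(m)$ operations.

For $f\in L^2(P)$, define
$$\mathcal E(f)=\int P(W_\xi)\operatorname{Var}_{P_\xi}(f)\,\nu(d\xi),\qquad \mathcal J(f)=\int \operatorname{Var}_{P_\xi}(f)\,\nu(d\xi).$$
Both measure how much $f$ varies within windows. The second is the Fisher information in one record when $P$ is tilted in direction $f$ and $\nu$ is held fixed.

**Proposition 2.** *Let $\Phi$ be a bounded function of $(Z_0,\dots,Z_m,\xi_1,\dots,\xi_m)$ that is symmetric in its first $m+1$ arguments. Let $f(z)=\mathbb E[\Phi\mid Z_0=z]$. Then*
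$$Pf^2+\frac m2\,\mathcal E(f)\le\mathbb E\Phi^2 .$$

Thus a symmetric statistic can respond only weakly to the test outcome, except through functions that are nearly constant on windows.

**Theorem 1.** *In every window model, the randomized rule covers with probability exactly $1-\alpha$, and $\mathbb P\{T_0\ge\hat L(X_0)\}\ge1-\alpha$. Both statements hold for a test subject drawn from the observable region, and for one drawn from the whole population.*

To discuss accuracy, assume from now on that $s(Z_0)$ has a continuous law. Choose $q$ with $P\{s>q\}=\alpha$, and put
$$h=\mathbb 1\{s>q\}-\alpha .$$
The *oracle*, which knows $P$, reports the bound $Q(x)-q$. A *procedure* is a function $\phi(Z_0;O_1,\dots,O_m)\in[0,1]$ giving the probability of excluding $Z_0$. Its error is the probability that it disagrees with the oracle:
$$D(\phi)=\mathbb E\,\big|\phi-\mathbb 1\{s(Z_0)>q\}\big| .$$
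This bounds the mean absolute deviation of the calibration-conditional coverage from $1-\alpha$.

Suppose $T$ has a continuous conditional distribution function $F(\cdot\mid x)$ on the observable region. Then the error of a lower bound $L$ is
$$\mathbb E\,\big|F(L(X_0)\mid X_0)-F(Q(X_0)-q\mid X_0)\big|.$$
If $Q$ is the $\alpha$-quantile of $F$, we may take $q=0$. In that case $D\to0$ says that the correction vanishes on the probability scale.

Let $D_m$ be the error of the randomized rule, and define
$$\omega_m=\sup\{P(fh):\ |f|\le1,\ \mathcal E(f)\le 2/m\}.$$
Call the model *connected* if, for every set $B$ with $0<P(B)<1$, we have $0<P_\xi(B)<1$ with positive $\nu$-probability. Its *spectral gap* is $\lambda=\inf_f\mathcal E(f)/\operatorname{Var}_P(f)$, over nonconstant $f$.

**Theorem 2.**

*(a) For every window law and every $m$,*
$$D_m=\mathbb E|\hat Ph|\le\omega_m .$$

*(b) If the model is connected, then $D_m\to0$.*

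*(c) If $\lambda>0$, then $D_m\le\sqrt{2\alpha(1-\alpha)/(\lambda m)}$. Moreover,*
$$\sqrt m\,\hat Ph\xrightarrow{d}N(0,\sigma^2),\qquad \sqrt m\,D_m\to\sigma\sqrt{2/\pi},\qquad\text{where }\ \sigma^2=\sup_f\frac{\{P(fh)\}^2}{\mathcal J(f)}.$$

*Remark 1.* Connectedness is necessary for $P$ to be identified. If $B$ violates it, replacing $P$ by a multiple of $(1+\mathbb 1_B)P$ leaves almost every $P_\xi$ unchanged. In (c), $\sigma^2$ is the semiparametric information bound for estimating $P\{s>q\}$ from the records. Exact coverage therefore costs nothing to first order.

Call a procedure *exact* if $\mathbb E\phi=\alpha$ for all laws of $Z$ and $\xi$ with $G(Z)>0$ almost surely. Let $\mathcal N$ be the set of models that have the given $\nu$ and an outcome law $P'$ with $3/5\le dP'/dP\le5/3$.

**Theorem 3.**

*(a) Every exact procedure satisfies $D(\phi)\ge D_m$.*

*(b) Let $\kappa\in(0,1]$ satisfy $\mathcal E\ge\kappa\mathcal J$. Then every procedure, valid or not, satisfies*
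$$\sup_{\mathcal N}D(\phi)\ \ge\ \tfrac3{40}\sqrt\kappa\;\omega_m\ \ge\ \tfrac3{40}\sqrt\kappa\;D_m .$$
*One may take $\kappa=\bar G$ for nested windows. In general, one may take any positive $\nu$-almost sure lower bound on $P(W_\xi)$.*

*Remark 2.* Part (a) compares against all exact procedures, including those that are not constant shifts. One rule is best simultaneously for all outcome laws, window laws and sample sizes.

For nested windows the rate is explicit. Let $r_m$ be the unique positive solution of
$$r=P\min\Big\{1,\frac1{m\,r\,G}\Big\}.$$
Dominated convergence gives $r_m\to0$.

**Theorem 4.** *Suppose the windows are nested and $u(Z_0)$ has a continuous law. Then*
$$\min(\alpha,1-\alpha)\sqrt{\bar G}\;r_m\le\omega_m\le(2+\sqrt2)\,r_m ,$$
*and the deterministic rule has error at most $6r_m$. The minimax error over $\mathcal N$ is of order $r_m$, with constants depending only on $\alpha$ and $\bar G$.*

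*Remark 3.* If $P\{G\le\gamma\}\asymp\gamma^\beta$ as $\gamma\downarrow0$, then
$$r_m\asymp\begin{cases}m^{-1/2},&\beta>1,\\ \sqrt{\log m/m},&\beta=1,\\ m^{-\beta/(1+\beta)},&\beta<1.\end{cases}$$
The DFT–cQRF paper assumes a censoring density bounded below near the horizon. With a bounded conditional event density, this gives $r_m=O(\sqrt{\log m/m})$ in the nested versions of cases 1 and 2.

## 4 EXAMPLES

These examples are analytic; no simulations were run.

**A correction that does not vanish.** Let $T$ and $C$ be independent and uniform on $(0,1)$, and let $Q=\alpha$ be the true quantile. Uncensored times have density $2(1-t)$. The unweighted correction therefore converges to
$$\alpha-1+\sqrt{1-\alpha}>0.$$
The argument for a zero limit in the DFT–cQRF paper, following its display (A6), transfers a population quantile to the uncensored subjects.

Ignoring the recorded censoring times makes this unavoidable. The same observed times arise from an uncensored population with density $2(1-t)$, whose oracle is different. Our bound is valid for every $m$. Here $G(t)=1-t$, so its error is $O(\sqrt{\log m/m})$, which is the minimax order over $\mathcal N$.

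**A collapse of coverage.** Fix $0<\varepsilon<\alpha$. Let $X\in\{0,1\}$ with $\mathbb P(X=0)=\varepsilon$, and let $T=2X+V$ with $V$ uniform on $(0,1)$. Let $C=3$ with probability $\varepsilon^2$ and $C=1$ otherwise. Take $X,V,C$ independent and $Q(x)=4x$. Every subject is inside the horizon.

An uncensored subject has $X=1$ with probability less than $\varepsilon$, and subjects with $X=0$ have negative scores. The unweighted bound at $x=1$ is therefore at least $4$ with probability tending to one. Its population coverage is at most $\varepsilon+o(1)$. Our randomized rule has coverage exactly $1-\alpha$, and Theorem 2(c) applies with $\lambda\ge\varepsilon^2$.

## 5 LIMITATIONS AND FUTURE WORK

The windows must be recorded, and one of the independence structures in Section 2 must hold. We do not cover an arbitrary learner combined with an arbitrary unknown dependence of censoring on covariates.

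Accuracy is measured on the observable region, because the records do not identify the mass outside it. Optimality is among procedures based on those records. Censored records, when available, can carry further information.

For non-nested windows, the prediction set need not be a half-line, and the $K_j$ are general permanents. They can be approximated in randomized polynomial time (Jerrum et al., 2004), but our theorems concern the exact weights.

## REFERENCES

Anonymous. Distribution-free lower predictive bounds for right-censored time-to-event data via hybrid quantile learning and DFT-adaptive conformal calibration. Manuscript.

Candès, Lei and Ren (2023). Conformalized survival analysis. *JRSS B*.

Davidov, Feldman, Shamai, Kimmel and Romano (2025). Conformalized survival analysis for general right-censored data. *ICLR*.

de Uña-Álvarez and Van Keilegom (2021). Efron–Petrosian integrals for doubly truncated data with covariates: an asymptotic analysis. *Bernoulli*.

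Diaconis, Graham and Holmes (2001). Statistical problems involving permutations with restricted positions. *IMS Lecture Notes*.

Donoho and Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*

Efron and Johnstone (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.*

Efron and Petrosian (1999). Nonparametric methods for doubly truncated data. *JASA*.

Efron and Stein (1981). The jackknife estimate of variance. *Ann. Statist.*

Gill, Vardi and Wellner (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.*

Gui, Hore, Ren and Barber (2024). Conformalized survival analysis with adaptive cut-offs. *Biometrika*.

Harchaoui, Liu and Pal (2024). Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli*.

Jerrum, Sinclair and Vigoda (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *JACM*.

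Lehmann and Scheffé (1950). Completeness, similar regions, and unbiased estimation, I. *Sankhyā*.

Lynden-Bell (1971). A method of allowing for known observational selection in small samples applied to 3CR quasars. *MNRAS*.

Tibshirani, Barber, Candès and Ramdas (2019). Conformal prediction under covariate shift. *NeurIPS*.

Tibshirani, Barber and Ramdas (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.

Vardi (1985). Empirical distributions in selection bias models. *Ann. Statist.*

Woodroofe (1985). Estimating a distribution function with truncated data. *Ann. Statist.*

Yang and Zhao (2026). When does conformal calibration need censoring weights? Cause-of-failure prediction sets under competing risks. arXiv:2610.08602.

Yi et al. (2025). Survival conformal prediction under random censoring. *Stat*.

# APPENDICES: TECHNICAL DETAILS

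## A REGULARITY CONDITIONS

All spaces are standard Borel. All maps, and the relation $z\in W_\xi$, are measurable. We assume $\mathbb P(\delta=1)>0$.

We set $\hat P=0$ when all $K_j$ vanish, so that $\hat P$ is defined and symmetric at every argument. Conditional expectations given some of the independent variables $Z_0,O_1,\dots,O_m$ are defined pointwise, by integrating out the others.

Put
$$e_W(f)=\min_a\int_W(f-a)^2\,dP=P(W)\operatorname{Var}_{P(\cdot\mid W)}(f).$$
This quantity increases with $W$ and is at most $\operatorname{Var}_P f$. Hence
$$\mathcal E(f)=\int e_{W_\xi}(f)\,d\nu\ \le\ \mathcal J(f)=\frac1{\bar G}\int e_{W_\xi}(f)\,d\Lambda\ \le\ \frac{\operatorname{Var}_Pf}{\bar G}.\tag{A1}$$

There are two simple sufficient conditions for $\lambda>0$.

- In the setting of Theorem 4, $\lambda\ge\operatorname{ess\,inf}G$, by (A5) below.
- Suppose finitely many sets $B_k$ cover the outcome space and are linked by overlaps of positive $P$-mass. Suppose also that each lies inside $W_\xi$ with positive $\nu$-probability. Then $\mathcal E(f)\ge c\max_ke_{B_k}(f)$ for some $c>0$. The means of $f$ on overlapping sets differ by at most a constant times $\{\max_ke_{B_k}(f)\}^{1/2}$, so $\lambda>0$.

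## B PROOFS OF PROPOSITIONS

***Proof of Proposition 1.*** At least $m-k$ of the outcomes in positions $k,\dots,m$ are calibration outcomes. Their own windows contain $z_{(k)}$. Thus $R_k\ge1$, and $R_0=1$.

Omit position $j$ and assign windows from the top position downward. By nestedness, every window already used contains the current outcome. There are $R_k-1$ choices at a position $k>j$, and $R_k$ choices at a position $k<j$. Therefore
$$K_{(j)}=\prod_{k>j}(R_k-1)\prod_{k<j}R_k .$$
The sum over $j$ telescopes to $\prod_kR_k-\prod_k(R_k-1)=\prod_kR_k$. This proves (2).

We next show that each calibration weight is nonincreasing in $u(z_0)$. By (1), the weights depend on $z_0$ only through the set of windows containing it. They can therefore change only when $u(z_0)$ moves from some $\xi_i$ to a slightly larger value. Place the candidate last among ties, so that this move preserves the order. Only the candidate's own $R_k$ changes, and it decreases. By (2), no calibration weight increases.

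For $U=1$ we have
$$\hat p=1-\sum_{i\ge1}w_i\,\mathbb 1\{s(z_i)<Q(x)-t\}.$$
This is nondecreasing in $t$ and equals $1$ for large $t$, so the prediction set is a half-line. ∎

***Proof of Proposition 2.*** Define
$$F_i(z,\xi,z')=\mathbb E[\Phi\mid Z_0=z,\ O_i=(\xi,z')],\qquad g_i(z,\xi,z')=F_i(z,\xi,z')-f(z).$$
Given $Z_0$, the variables $g_i(Z_0,O_i)$ are independent and centered. The residual $\Phi-f-\sum_ig_i$ is orthogonal to $f$ and to each $g_i$. Hence
$$\mathbb E\Phi^2\ge Pf^2+\sum_i\mathbb Eg_i^2 .$$

The function $F_i$ is symmetric in $z$ and $z'$, so
$$g_i(z,\xi,z')-g_i(z',\xi,z)=f(z')-f(z).$$
Square this identity and integrate against $P_\xi\otimes P_\xi$. This gives
$$2\operatorname{Var}_{P_\xi}f\le4\iint g_i^2\,dP_\xi\,dP_\xi .$$
Since $P\ge P(W_\xi)P_\xi$ as measures,
$$\mathbb Eg_i^2=\int\!\!\iint g_i^2\,P(dz)\,P_\xi(dz')\,\nu(d\xi)\ \ge\ \tfrac12\,\mathcal E(f).\tag{A2}$$
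Summing over $i$ completes the proof. Inequality (A2) used only the symmetry of $\Phi$ in $z_0$ and $z_i$. ∎

## C PROOFS OF THEOREMS

Let the *bag* $\mathcal B$ consist of the two multisets $\{Z_0,\dots,Z_m\}$ and $\{\xi_1,\dots,\xi_m\}$. The measure $\hat P$ is a function of $\mathcal B$. Call an ordering of the two multisets *feasible* if $z_i\in W_{\xi_i}$ for all $i\ge1$. The following is the form of weighted exchangeability that we need.

**Lemma 1.** *Given $\mathcal B$, all feasible orderings are equally likely, and $Z_0$ has law $\hat P$.*

*Proof.* The data have density $\bar G^{-m}\prod_{i\ge1}\mathbb 1\{z_i\in W_{\xi_i}\}$ with respect to $P^{m+1}\otimes\Lambda^m$. This product measure is invariant under separate permutations of the outcomes and of the windows, which proves the first claim. Exactly $m!\,K_j$ feasible pairs of permutations put outcome $j$ in position $0$. This proves the second. ∎

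***Proof of Theorem 1.*** By Lemma 1, the randomized $\hat p$ is a randomized probability integral transform given $\mathcal B$. It is therefore uniform given $\mathcal B$.

A test outcome with $G(Z_0)=0$ almost surely lies in none of the $m$ windows. Then $w_0=1$ and $\hat p=U$, which is again uniform. This proves exactness for both test populations.

Setting $U=1$ can only increase $\hat p$, and $T_0<\hat L(X_0)$ implies that $T_0$ is excluded. The claim for $\hat L$ follows. ∎

***Proof of Theorem 2.*** (a) Let $a=\hat P\{s>q\}$. If $s(Z_0)>q$, then $\hat p\le a$. Otherwise $\hat p\ge a+Uw_0>a$. So the oracle excludes exactly when $\hat p\le a$, while the rule excludes when $\hat p\le\alpha$. Since $\hat p$ is uniform given $\mathcal B$,
$$D_m=\mathbb E|a-\alpha|=\mathbb E|\hat Ph| .$$
Take $\Phi=\operatorname{sign}(\hat Ph)$ in Proposition 2. The resulting $f$ satisfies $|f|\le1$ and $\mathcal E(f)\le2/m$. By Lemma 1,
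$$D_m=\mathbb E[\Phi\,\hat Ph]=\mathbb E[\Phi\,h(Z_0)]=P(fh)\le\omega_m .$$

(b) The sequence $\omega_m$ is nonincreasing. Choose $f_m$ feasible for $\omega_m$ with $P(f_mh)\ge\omega_m-1/m$. A subsequence converges weakly in $L^2(P)$ to some $f$.

By (A1), $\mathcal E$ is a bounded nonnegative quadratic form, so it is weakly lower semicontinuous. Thus $\mathcal E(f)=0$, and $f$ is $P_\xi$-almost surely constant for $\nu$-almost every $\xi$. By connectedness, every set $\{f>c\}$ has $P$-mass $0$ or $1$. Hence $f$ is constant, and $\lim\omega_m=P(fh)=0$.

(c) The finite-sample bound follows from (a) and
$$\{P(fh)\}^2\le\alpha(1-\alpha)\operatorname{Var}_Pf\le\alpha(1-\alpha)\,\mathcal E(f)/\lambda .$$

For the limit, let $m\ge2$, $\Phi=\hat Ph$ and $v=\mathbb E\Phi^2$. By Lemma 1, $\mathbb E\Phi=0$. Write $\Phi=\sum_I\Phi_I$ for the orthogonal Hoeffding decomposition in the independent variables $Z_0,O_1,\dots,O_m$, and put $f=\Phi_0$. Lemma 1 also gives $v=P(fh)$.

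**Step 1: interactions with the test outcome are small.** Fix distinct $i,k\ge1$. Let $\Psi=\Phi-\mathbb E_i\Phi$, where $\mathbb E_i$ integrates out $O_i$. For fixed $O_i$, the function $\Psi$ is symmetric in $z_0$ and $z_k$. Also,
$$\mathbb E[\Psi\mid Z_0,O_i]=\Phi_i+\Phi_{0i},$$
and conditioning further on $O_k$ adds $\Phi_{ik}+\Phi_{0ik}$.

Apply (A2) to $\Psi$ with index $k$, conditionally on $O_i$. Using the spectral gap and then averaging over $O_i$ gives
$$\mathbb E\Phi_{ik}^2+\mathbb E\Phi_{0ik}^2\ge\frac\lambda2\,\mathbb E\Phi_{0i}^2 .$$
Summed over ordered pairs $(i,k)$, the left side is at most $2v$. Therefore
$$\sum_i\mathbb E\Phi_{0i}^2\le\frac{4v}{\lambda(m-1)}.\tag{A3}$$

**Step 2: an upper bound on the variance.** The function $f(z)+\Phi_i(\xi,z')+\Phi_{0i}(z,\xi,z')$ is symmetric in $z$ and $z'$. So $d=f-\Phi_i(\xi,\cdot)$ satisfies
$$d(z)-d(z')=\Phi_{0i}(z',\xi,z)-\Phi_{0i}(z,\xi,z').$$
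The calculation leading to (A2) now yields
$$\int P(W_\xi)\operatorname{Var}_{P_\xi}\{f-\Phi_i(\xi,\cdot)\}\,d\nu\le2\,\mathbb E\Phi_{0i}^2 .$$
We also have $\sum_i\int\operatorname{Var}_{P_\xi}\Phi_i(\xi,\cdot)\,d\nu\le v$. For $\rho>0$, Minkowski's inequality and (A3) give
$$m\int_{P(W_\xi)\ge\rho}\operatorname{Var}_{P_\xi}(f)\,d\nu\le v\Big(1+\sqrt{\frac{8}{\rho\lambda(m-1)}}\Big)^2 .$$

As in (A1), the remaining windows contribute at most
$$\bar G^{-1}\,\Lambda\{0<P(W_\xi)<\rho\}\;m\operatorname{Var}_Pf .$$
Proposition 2 gives $m\operatorname{Var}_Pf\le2v/\lambda$. Taking $\rho=m^{-1/2}$, we obtain $m\mathcal J(f)\le(1+o(1))v$. Since $v^2=\{P(fh)\}^2\le\sigma^2\mathcal J(f)$, it follows that $\limsup mv\le\sigma^2$.

**Step 3: linearization.** On mean-zero functions, $\mathcal J$ is equivalent to the variance, by (A1) and $\lambda>0$. The Riesz representation theorem gives a mean-zero $f^*$ with $\mathcal J(f^*)=P(f^*h)=\sigma^2$. The statistic
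$$S=f^*(Z_0)+\sum_{i=1}^m\{f^*(Z_i)-P_{\xi_i}f^*\}$$
is a function of $\mathcal B$. Hence $\mathbb E[\Phi S]=\mathbb E[h(Z_0)S]=\sigma^2$. Also, $\mathbb ES^2=m\sigma^2+P(f^*)^2$. Therefore
$$\mathbb E\big(\sqrt m\,\Phi-S/\sqrt m\big)^2=mv-\sigma^2+O(1/m),$$
which tends to zero by Step 2. The central limit theorem for $S$ gives the normal limit. Bounded second moments then give $\sqrt m\,\mathbb E|\Phi|\to\sigma\sqrt{2/\pi}$. ∎

***Proof of Theorem 3.*** (a) Fix a bag that has a feasible ordering and whose outcomes all have $G>0$. Almost every bag is of this kind. Add finitely many values of $\xi$, if needed, so that each outcome lies in some window.

Put arbitrary positive probabilities $\theta_z$ on the distinct outcomes and $\ell_\xi$ on the distinct values of $\xi$. Exactness in this finite model says that
$$\sum_{\text{feasible }(z_0,\dots,z_m,\,\xi_1,\dots,\xi_m)}(\phi-\alpha)\prod_{j=0}^m\theta_{z_j}\prod_{i=1}^m\ell_{\xi_i}=0 .$$
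The left side is a polynomial, homogeneous in $\theta$ and in $\ell$. It vanishes on the positive orthant, so every coefficient is zero.

The coefficient belonging to our bag is the sum of $\phi-\alpha$ over its feasible orderings. By Lemma 1, $\mathbb E[\phi\mid\mathcal B]=\alpha$ in the original model. Jensen's inequality gives
$$D(\phi)\ge\mathbb E\big|\alpha-\hat P\{s>q\}\big|=D_m .$$

(b) Let $f$ be feasible for $\omega_m$ with $P(fh)>0$. Put $\eta=\sqrt\kappa/4$ and
$$dP'=\frac{1+\eta f}{1+\eta Pf}\,dP,\qquad \Lambda'(d\xi)\propto\frac{\nu(d\xi)}{P'(W_\xi)} .$$
Since $3/5\le dP'/dP\le5/3$, the second measure can be normalized, and this model lies in $\mathcal N$. The chi-squared divergence between the two laws of one record is
$$\int\frac{\eta^2\operatorname{Var}_{P_\xi}f}{(1+\eta P_\xi f)^2}\,d\nu\le\frac\kappa9\,\mathcal J(f)\le\frac2{9m}.$$
For $m$ records it is at most $e^{2/9}-1<1/4$. The total variation distance is therefore at most $1/4$.

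Let $A$ and $A'$ be the sets excluded by the two oracles. Both are upper level sets of $s$, and $P'(A)>\alpha=P'(A')$. Hence $A'\subset A$ and
$$\int_{A\setminus A'}(1+\eta f)\,dP=\eta P(fh).$$
Since $\min(dP,dP')\ge\frac45(1+\eta f)\,dP$, the common mass of $P$ and $P'$ on $A\setminus A'$ is at least $\frac45\eta P(fh)$.

On that set, the two losses of $\phi$ sum to one. The two errors therefore sum to at least $\frac34\cdot\frac45\,\eta P(fh)$. One of them is at least $\frac3{40}\sqrt\kappa\,P(fh)$. Now take the supremum over $f$.

For nested windows, both $P(W_\xi)$ and $e_{W_\xi}(f)$ increase with $\xi$. Chebyshev's association inequality gives
$$\mathcal E(f)=\frac1{\bar G}\int P(W_\xi)\,e_{W_\xi}(f)\,d\Lambda\ge\int e_{W_\xi}(f)\,d\Lambda=\bar G\,\mathcal J(f).$$
The general choice of $\kappa$ is immediate from the definitions. ∎

***Proof of Theorem 4.*** Write $r=r_m$ and $\gamma=1/(mr)$, so that $r=P\min(1,\gamma/G)$. Then
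$$P\{G<\gamma\}\le r,\qquad P\big(G^{-1}\mathbb 1\{G\ge\gamma\}\big)\le mr^2.\tag{A4}$$
Let $H(z)=\nu\{\xi\ge u(z)\}$. The association inequality gives $H\ge G$, and the definition of $\nu$ gives $H\le G/\bar G$.

**Step 1: bounds on $\omega_m$.** Let $V$ be the probability integral transform of $u(Z)$ under $P$. It is uniform on $(0,1)$. For bounded $f$, define
$$M(y)=P(f\mathbb 1\{V\le y\}),\qquad \tilde f=f-M(V)/V .$$
Almost everywhere, $M'(y)=\mathbb E[f\mid V=y]$ and $(M^2/y)'=2M'M/y-(M/y)^2$. Integration gives the Efron–Johnstone identity
$$\int_{V\le y}\tilde f^{\,2}\,dP=\int_{V\le y}f^2\,dP-\frac{M(y)^2}y=e_{\{V\le y\}}(f).$$
Every window equals some $\{V\le y\}$ up to a null set. Averaging over windows, and polarizing at $y=1$, we get
$$\mathcal E(f)=P(H\tilde f^{\,2})\ge P(G\tilde f^{\,2}),\qquad \operatorname{Var}_Pf=P\tilde f^{\,2},\qquad P(fh)=P(\tilde f\tilde h).\tag{A5}$$

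If $f$ is feasible for $\omega_m$, then $|\tilde f|\le2$. Also $|\tilde h|\le1$. Splitting at $G=\gamma$ and using Cauchy–Schwarz with (A4) gives
$$P(fh)\le2r+\sqrt{(2/m)\,mr^2}=(2+\sqrt2)r .$$

For the lower bound, take $f=\sqrt{\bar G}\,\operatorname{sign}(h)\min(1,\gamma/G)$. Then
$$\mathcal E(f)\le P(Hf^2)\le\gamma r=1/m,\qquad P(fh)\ge\min(\alpha,1-\alpha)\sqrt{\bar G}\,r .$$

**Step 2: the deterministic rule.** The scores are almost surely distinct. Given $\mathcal B$, the two rules can differ at only one outcome. They therefore disagree with probability at most $\mathbb E\max_jw_j$.

Let $N(z)=\#\{i:z\in W_{\xi_i}\}$. Take a matching that omits $j$, choose a window containing $z_j$, and reassign that window to $z_j$. This produces a matching that omits a different outcome. The original matching and the chosen window can be recovered from the result. Hence $K_jN(z_j)\le\sum_{k\ne j}K_k$, that is,
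$$w_j\le\frac1{1+N(z_j)} .$$

It follows that
$$\max_jw_j\le\hat P\{G<\gamma\}+\Big(\hat P\,\frac{\mathbb 1\{G\ge\gamma\}}{1+N}\Big)^{1/2}.$$
Given $Z_0$, the count $N(Z_0)$ is binomial with parameters $m$ and $H(Z_0)$. Thus
$$\mathbb E\big[\{1+N(Z_0)\}^{-1}\mid Z_0\big]\le\frac1{mG(Z_0)}.$$
Lemma 1, Jensen's inequality and (A4) now give $\mathbb E\max_jw_j\le2r$. The error of the deterministic rule is at most $(4+\sqrt2)r\le6r$.

**Step 3: the minimax rate.** The lower bound follows from Step 1 and Theorem 3(b).

For the upper bound, consider a model in $\mathcal N$. Discarding windows of zero mass does not change the law of the records, so we may take $\Lambda'\propto\nu/P'(W_\xi)$. Then $G'\ge(3/5)^2G$ almost everywhere. If the rate $r'$ of this model exceeds $r$, its defining equation gives
$$r'\le(5/3)^3\,P\min\{1,1/(mrG)\}\le5r .$$
By Step 2, the deterministic rule has error at most $30r$ throughout $\mathcal N$. ∎
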